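\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{teor}{Theorem}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{rem}{Remark}
\newenvironment{pf}{\par\noindent\emph{Proof.} }{\hfill$\Box$\par\medskip}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dd}{diag^{2}}
\DeclareMathOperator{\ofd}{ofd}
\newcommand{\Sh}{\hat{\Sigma}}

\begin{document}

\title{Robust ``Sparse Plus Low-rank'' Graphical Models:\\ A Short Proof that the Dual Solution Exists and Is Unique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A latent-variable graphical model can be identified by searching a Kullback-Leibler ball around the sample covariance for a matrix whose inverse is ``sparse plus low-rank''. Ciccone, Ferrante and Zorzi showed that the dual of this problem has exactly one solution. Their argument restricts the feasible set in several stages and then studies the kernel of a Hessian. We give a short proof under the same hypotheses. A change of variables separates the scalar multiplier from the matrix one, and existence and uniqueness then follow from a single chain of two inequalities. The only tools are Weierstrass's theorem and the strict concavity of the log-determinant.
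\end{abstract}

\section{Introduction}

The zeros of the inverse covariance of a Gaussian vector mark the pairs of components that are conditionally independent given the rest \cite{dempster}. If a few components are hidden, the inverse covariance of the observed ones takes the form $S-L$. Here $S$ is sparse when the underlying graph is, and $L$ has low rank. Convex programs that estimate the two terms were developed in \cite{cpw,zs}.

Sampling errors can destroy this structure. For this reason, Ciccone, Ferrante and Zorzi \cite{cfz} let the covariance vary in a Kullback-Leibler ball around its estimate. Their main result \cite[Theorem 5.2]{cfz} is that the dual of the resulting problem has a unique solution.

There are two obstacles to proving it: the dual feasible set is not compact, and the dual functional is not strictly convex. In \cite{cfz} the first is handled by discarding three kinds of sequences, with two of the proofs omitted and a pointer to the analogous lemmas of \cite{factor}. The second is handled by computing the Hessian, finding its kernel, and showing that the functional can be locally constant along a line only where it vanishes. One then needs the optimal value to be negative, which is stated there without proof. Successive restrictions of the feasible set are also used in the later work on dynamic models \cite{dynamic,arma}. We know of no other proof of the theorem in the literature.

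Our starting point is that both obstacles go away once the scalar multiplier $\lambda$ is eliminated. In suitable variables the dual problem reads
\[
\text{maximize } \lambda\, g(W)\quad\text{subject to } \lambda\, p(W)\le 1,
\]
with $g$ strictly concave and $p$ convex. It therefore suffices to maximize $g/p$ on the set $\{g\ge 0\}$, which is compact. If $v$ is the maximum, then $\lambda g\le \lambda vp\le v$, and equality holds throughout at exactly one point. The proof uses no infimizing sequences, no derivatives and no duality theorem.

The devices involved are classical. The change of variables is the transformation of Charnes and Cooper \cite{cc} and Schaible \cite{schaible}, applied in reverse. Passing from $g/p$ to $g-vp$ is the parametric method of Jagannathan \cite{jag} and Dinkelbach \cite{dink}. That a strictly concave numerator gives a unique maximizer is well known in fractional programming; see \cite{fs} for a survey of the field. Related rescalings of dual variables occur in gauge duality \cite{freund,aravkin}. From the proof of \cite[Lemma 5.1]{factor} we adapt the test point $W_0$ below and the use of a zero trace to obtain boundedness. Our contribution is to recognize the dual problem of \cite{cfz} as a fractional program, and to derive the theorem from this.

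Sections \ref{sec:form} and \ref{sec:delta} recall the problem and the assumption on its tolerance. Section \ref{sec:dual} states the dual problem and changes variables. Section \ref{sec:main} proves the theorem and shows that the assumption cannot be weakened.

{\em Notation:} $\mathbf{Q}_m$ is the space of real symmetric $m\times m$ matrices, and $\mathbf{M}_m$ is the subspace of those with zero diagonal. For $A\in\mathbf{Q}_m$, we write $|A|$ for the determinant and $\mu(A)$ for the largest eigenvalue. The diagonal part of $A$ is $\dd(A)$, and $\ofd(A):=A-\dd(A)$. Positive definiteness and semidefiniteness are written $A\succ0$ and $A\succeq0$.

\section{Problem Formulation}\label{sec:form}

The data are a sample covariance $\Sh\in\mathbf{Q}_m$ with $\Sh\succ0$, a weight $\gamma>0$ and a tolerance $\delta$. The identification problem of \cite{cfz} is
\begin{equation}\label{primal}
\begin{aligned}
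\min_{S,X\in\mathbf{Q}_m}\quad & \tr(S-X)+\gamma\sum_{h<k}|S_{hk}|\\
\text{subject to}\quad & S-X\succeq0,\quad X\succ0,\\
& \tr(X\Sh)-\log|X|-\log|\Sh|-m\le\delta .
\end{aligned}
\end{equation}
The matrix $X$ is the inverse covariance of the model, and $S-X$ is its low-rank term. The last constraint bounds twice the Kullback-Leibler divergence $\mathcal{D}_{KL}(\Sh\Vert X^{-1})$.

\section{The Choice of $\delta$}\label{sec:delta}

As in \cite{cfz}, the ball has positive radius and is too small to contain a diagonal covariance:
\begin{equation}\label{range}
0<\delta<\delta_{max}:=\log|\dd(\Sh)|-\log|\Sh| .
\end{equation}
To put this assumption in the form we need, define on the convex set
\[
\mathcal{W}:=\{W\in\mathbf{M}_m:\ \Sh+W\succ0\}
\]
the function
\[
g(W):=\log|\Sh+W|-\log|\Sh|-\delta .
\]
Both $0$ and $W_0:=-\ofd(\Sh)$ lie in $\mathcal{W}$, and \eqref{range} says exactly that
\begin{equation}\label{signs}
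g(0)=-\delta<0,\qquad g(W_0)=\delta_{max}-\delta>0 .
\end{equation}

The function $g$ is continuous and strictly concave, because the log-determinant is. For completeness, we recall the reason for strict concavity. If $A\succ0$ and $0\ne H\in\mathbf{Q}_m$, then, as long as $A+tH\succ0$,
\[
\log|A+tH|=\log|A|+\sum_i\log(1+t\nu_i),
\]
where the eigenvalues $\nu_i$ of $A^{-1/2}HA^{-1/2}$ are not all zero.

\section{The Dual Problem}\label{sec:dual}

Written as a minimization, the Lagrange dual of \eqref{primal} obtained in \cite{cfz} is
\begin{equation}\label{dual}
\min_{(\lambda,U)\in\mathcal{C}}\ \tilde J(\lambda,U),
\end{equation}
where
\begin{align*}
\tilde J&:=-\lambda\big(\log|\lambda^{-1}\ofd(U)+\Sh|-\log|\Sh|-\delta\big),\\
\mathcal{C}&:=\{(\lambda,U):\ \lambda>0,\ U\in\mathcal{U},\ \lambda^{-1}\ofd(U)+\Sh\succ0\},
\end{align*}
and $\mathcal{U}$ is the set of $U\in\mathbf{Q}_m$ such that
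\[
U\succeq0,\quad \dd(U)=I,\quad |U_{hk}|\le\gamma/2\ \text{ for } h\ne k .
\]
The theorem concerns \eqref{dual} alone, and we make no use of its relation to \eqref{primal}.

The inequalities defining $\mathcal{U}$ can be merged into one. For $W\in\mathbf{M}_m$, set
\[
p(W):=\max\Big\{\mu(-W),\ \frac{2}{\gamma}\max_{h,k}|W_{hk}|\Big\}.
\]
Both entries of the maximum are continuous and convex in $W$, hence so is $p$. Also $p(0)=0$, and the second entry gives $p(W)>0$ for $W\ne0$.

\begin{lemm}\label{lem:change}
The substitution $U=I+\lambda W$ is a bijection between $\mathcal{C}$ and
\[
\mathcal{C}':=\{(\lambda,W):\ \lambda>0,\ W\in\mathcal{W},\ \lambda\,p(W)\le1\},
\]
under which $\tilde J=-\lambda\,g(W)$.
\end{lemm}
\begin{pf}
Fix $\lambda>0$. The symmetric matrices with unit diagonal are exactly the matrices $U=I+\lambda W$ with $W\in\mathbf{M}_m$, and then $W=\lambda^{-1}\ofd(U)$. Now $U\succeq0$ means $\lambda\,\mu(-W)\le1$, and $|U_{hk}|\le\gamma/2$ means $\lambda\frac{2}{\gamma}|W_{hk}|\le1$ for $h\neq k$. Together these conditions say that $\lambda\,p(W)\le1$. The last constraint in $\mathcal{C}$ is $W\in\mathcal{W}$, and the formula for $\tilde J$ is the definition of $g$.
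\end{pf}

\section{Existence and Uniqueness}\label{sec:main}

\subsection{Existence}

We first find the smallest multiple of $p$ that lies above $g$.

\begin{lemm}\label{lem:touch}
Assume \eqref{range}. There are $v>0$ and a nonzero $W^*\in\mathcal{W}$ such that $g\le vp$ on $\mathcal{W}$, with equality at $W^*$.
\end{lemm}
\begin{pf}
The set $\mathcal{K}:=\{W\in\mathcal{W}: g(W)\ge0\}$ equals
\[
\{W\in\mathbf{M}_m:\ \Sh+W\succeq0,\ |\Sh+W|\ge e^{\delta}|\Sh|\},
\]
so it is closed. It is bounded, because the positive semidefinite matrices $\Sh+W$ all have trace $\tr(\Sh)$. By \eqref{signs}, it contains $W_0$ and does not contain $0$. Hence $g/p$ is continuous on $\mathcal{K}$ and attains its maximum $v\ge g(W_0)/p(W_0)>0$ at some $W^*\ne0$. This proves the claim on $\mathcal{K}$. On the rest of $\mathcal{W}$ we have $g<0\le vp$.
\end{pf}

Consequently, every $(\lambda,W)\in\mathcal{C}'$ satisfies
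\begin{equation}\label{chain}
-\tilde J\;=\;\lambda\,g(W)\;\le\;\lambda\,v\,p(W)\;\le\;v .
\end{equation}
Put $\lambda^*:=1/p(W^*)$. The pair $(\lambda^*,W^*)$ belongs to $\mathcal{C}'$ and turns both inequalities into equalities. Thus $\tilde J$ attains its minimum, which is $-v$.

\subsection{Uniqueness}

The main result is now the equality case of \eqref{chain}.

\begin{teor}\label{thm:main}
Let $\Sh\succ0$, $\gamma>0$ and $0<\delta<\delta_{max}$. Then problem \eqref{dual} has exactly one solution, namely
\[
\lambda^*=\frac{1}{p(W^*)},\qquad U^*=I+\frac{W^*}{p(W^*)} .
\]
\end{teor}
\begin{pf}
We have just seen that this pair is a solution. Any solution $(\lambda,W)\in\mathcal{C}'$ gives equality twice in \eqref{chain}. The first equality says that $W$, like $W^*$, is a zero of the nonpositive function $g-vp$, and hence maximizes it on $\mathcal{W}$. This function is strictly concave, so $W=W^*$. The second equality then gives $\lambda=1/p(W^*)$.
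\end{pf}

The solution was shown in \cite[Corollary 5.2]{cfz} to be a boundary point. The formula above also tells us which constraints can be responsible.

\begin{corr}
The matrix $U^*$ is singular, or $|U^*_{hk}|=\gamma/2$ for some $h\ne k$.
\end{corr}
\begin{pf}
These are the two ways in which $\lambda^*p(W^*)=1$ can hold.
\end{pf}

The next statement is not needed for the theorem. It shows that \eqref{range} is the exact range of tolerances for which the theorem holds.

\begin{propo}
If $\delta=\delta_{max}$, problem \eqref{dual} has infinitely many solutions. If $\delta>\delta_{max}$, or if $\delta=0<\delta_{max}$, it has none.
\end{propo}
\begin{pf}
Lemma \ref{lem:change} holds for every $\delta$, and $(\lambda,W_0)\in\mathcal{C}'$ for all small $\lambda>0$.

Let $\delta\ge\delta_{max}$. By Hadamard's inequality, $|\Sh+W|\le|\dd(\Sh)|$ on $\mathcal{W}$. So $\tilde J\ge\lambda(\delta-\delta_{max})$, with equality when $W=W_0$. The infimum is therefore $0$. It is attained at every feasible $(\lambda,W_0)$ if $\delta=\delta_{max}$, and nowhere if $\delta>\delta_{max}$.

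Let $\delta=0<\delta_{max}$. Since $g(W_0)>0=g(0)$, a solution $(\lambda,W)$ would have $W\ne0$. But $(2\lambda,W/2)\in\mathcal{C}'$, and strict concavity gives $2\lambda\,g(W/2)>\lambda\,g(W)$, which contradicts optimality.
\end{pf}

\begin{rem}
Textbook tools \cite{bv} offer another way to shorten the argument of \cite{cfz}. Slater's condition for \eqref{primal} gives an optimal multiplier, and the Hessian can be replaced by the equality case in the convexity of a perspective function. That route rests on a separation theorem and on the derivation of the dual. It also needs a separate argument to exclude $\lambda=0$ and a zero optimal value. None of these steps occurs above.
\end{rem}

\begin{rem}
The proof of Theorem \ref{thm:main} needs only that $p$ is continuous, convex and positive away from the origin. It therefore applies when $\mathcal{U}$ is any compact convex subset of $I+\mathbf{M}_m$ that has $I$ as an interior point relative to $I+\mathbf{M}_m$. One takes for $p$ the Minkowski functional of $\mathcal{U}-I$.
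\end{rem}

\section{Conclusion}

The dual of the robust ``sparse plus low-rank'' problem is a concave fractional program, in which the scalar multiplier is the reciprocal of the denominator. Once this is seen, one compactness argument gives existence, and strict concavity gives uniqueness. We have not examined whether the same reduction shortens the analysis of the dynamic problems in \cite{dynamic,arma}.

\end{document}
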